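# Crop Rotation Planning without Forecasts: When First-Fit Uses the Minimum Space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study minimum-space crop rotation planning when each demand becomes known only at the start of its period. Land is homogeneous, divisible and initially rested, and its yield is a bounded nondecreasing function of the time since its last harvest. The first-fit rule harvests land in a fixed order until the demand is met. If the recovery curve has log-convex increments, as mixtures of exponential recoveries do, we prove that first-fit uses exactly the area of an optimal plan that knows all demands in advance. For every concave curve it uses at most $e/(e-1)$ times that area. Indivisible plots add a term independent of the horizon. With a bounded cultivation length, a variant has ratio below 38 when the yield is a concave function of the fallow length times a nonincreasing log-concave function of the cultivation length. We also determine the cost of dropping concavity or a common curve. The best worst-case ratio is $\Theta(\log L/\log\log L)$ for arbitrary curves that saturate after $L$ periods. It is exactly $k$ for $k$ crops with separate curves having log-convex increments.

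*Keywords:* OR in agriculture, crop rotations, online algorithms, competitive analysis, majorization

## 1. Introduction

Where farming relies on fallow, the area taken from the forest depends on how harvests are scheduled. Alfandari et al. [1], motivated by forest clearing in Madagascar, proposed to minimize the area needed to cover a sequence of demands. Alfandari, Plateau and Schepler [2] proved the 0-1 version of this problem strongly NP-hard and solved it by branch-and-price-and-cut. Their experiments also show that smaller plots save land. These models, like that of [3], take all future demands as data. The farmers who motivated them have no such data, and clear land when they run short. This paper asks how much land is lost by planning without a forecast.

Uncertainty has been treated in crop planning by stochastic programming [4] and stochastic dynamic programming [5], both of which require a probability distribution. Rewards that recover with idle time appear in recharging bandits [6] and in foraging models [7], where total reward is maximized and no demand has to be covered. General algorithms for online routing and for online packing and covering [8; 9] have ratios that grow with the size of the program. To our knowledge, no constant ratio was known for the minimum-space problem.

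We show that the answer depends on the shape of the recovery curve. The table gives the worst-case ratio between the area used online and the clairvoyant optimum, for homogeneous divisible land and unrestricted crop successions.

| Yields | Achieved online | Lower bound for all online rules |
|---|---|---|
| One curve, log-convex increments | $1$ | $1$ |
| One concave curve | $e/(e-1)$ | $9/8$ |
| One arbitrary curve saturating at $L$ | $O(\log L/\log\log L)$ | $\Omega(\log L/\log\log L)$ |
| $k$ curves, log-convex increments | $k$ | $k$ |

The first two ratios are achieved by a rule that does the opposite of a classical rotation. It always returns first to the most recently harvested land, and clears forest only when all cleared land is insufficient.

The proofs build on known tools. That convexity decides between oldest-first and youngest-first policies goes back to Derman and Klein [10], for items that are used once. A comparison of rearranged states was used in [11] to show that a fleet of storage devices can be discharged optimally without forecasts, in the absence of recharging. We combine a classical property of weak majorization [12] with the inequality behind the factor $1-1/e$ in [13]. The new step is to apply these to land that regenerates, and to transfer the result to all concave curves through a monotonicity property of first-fit.

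Section 2 defines the model and the rule. Section 3 proves exact optimality. Section 4 treats concave curves, indivisible plots and cultivation lengths. Section 5 treats arbitrary curves and separate curves for each crop, and Section 6 concludes.

## 2. Notations and the first-fit rule

We use the following notations:

- $t=1,\dots,T$: the periods
- $d_t\ge0$: the demand (in tons) at period $t$
- $g$: the *gap* of a piece of land, i.e., the number of periods since its last harvest, with $g=\infty$ if it has never been harvested
- $w(g)$: the yield (in tons per ha) of a harvest at gap $g$

The *recovery curve* $w$ is nondecreasing and bounded, with $w(0)=0$ and $w(\infty)=\lim_g w(g)>0$. It *saturates at $L$* if $w(L)=w(\infty)$. Its increments are $\delta_g=w(g+1)-w(g)$ for $g\ge0$. The curve is *concave* if $\delta_g$ is nonincreasing. Its increments are *log-convex* if $\delta_g^2\le\delta_{g-1}\delta_{g+1}$ for all $g\ge1$.

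A rotation $r$ is a set of harvest periods. Let $w^r_t$ be its yield at period $t$, which is zero if $t\notin r$. A plan assigns an area $\lambda_r$ to each rotation, and the clairvoyant optimum is

$$OPT_w(d)=\min\Big\{\sum_r\lambda_r \;:\; \sum_r w^r_t\lambda_r\ge d_t\ \ \forall t,\quad \lambda\ge0\Big\}.$$

For a saturating curve, this is the linear relaxation of the master problem of [2] with unlimited homogeneous rested land and no bound on the cultivation length. The first harvest after $l$ fallow periods yields $w(l+1)$, and each immediately following harvest yields $w(1)$. Section 4.3 treats yields that decline gradually.

Several crops are covered when crop $c$ yields $\alpha_{ct}w(g)$ and any crop may follow any other. It suffices to set $d_t=\sum_c d_{ct}/\alpha_{ct}$.

The function $OPT_w$ is nondecreasing, positively homogeneous and subadditive in $d$. Scaling the areas of a plan also shows that

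$$w'\ge\theta w\ \Longrightarrow\ OPT_{w'}(d)\le OPT_w(d)/\theta\qquad(\theta>0). \tag{1}$$

An *online rule* knows $w$ but not $T$. It learns $d_t$ at the start of period $t$ and must meet it in that period. Its area is that of all the land it ever harvests. The rule is *$\rho$-competitive* if this area is at most $\rho\,OPT_w(d)$ for all $T$ and $d$.

Randomization does not help. Averaging the areas $\lambda_r$ over the random choices of a rule gives a deterministic online rule whose area is the expected area of the original one. Our lower bounds therefore hold for randomized rules too.

**First-fit.** Identify the land with the half-line $[0,\infty)$, and let $g_t(z)$ be the gap of point $z$ at period $t$. First-fit harvests $[0,X_t)$, where $X_t$ is the least number such that

$$\int_0^{X_t}w(g_t(z))\,dz\ \ge\ d_t.$$

Its area is $FF_w(d)=\max_tX_t$. The gap $g_t(z)$ is nondecreasing in $z$, so the least rested land is harvested first. If the intervals of equal gap are kept on a stack, the whole plan is computed in $O(T)$ arithmetic operations and evaluations of $w$.

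**Lemma 1.** *If $w\ge\tilde w$ are two recovery curves, then $FF_w(d)\le FF_{\tilde w}(d)$.*

Proof: We show $X_t\le\tilde X_t$ by induction on $t$. If this holds for all earlier periods, each point has so far been harvested under $w$ in a subset of the periods in which it was harvested under $\tilde w$. Hence $g_t(z)\ge\tilde g_t(z)$, and so $w(g_t(z))\ge\tilde w(\tilde g_t(z))$ for all $z$. It follows that $X_t\le\tilde X_t$. ∎

## 3. Exact optimality

We first work with a soil model that also allows partial depletion and time-varying regeneration. Each point of land carries a *stock* $\sigma\in[0,M]$, initially equal to $M$.

- A harvest at period $t$ produces $\kappa_t\sigma$ per ha and leaves $(1-\kappa_t)\sigma$, where $0<\kappa_t\le1$.
- At the end of period $t$, every stock $\sigma$ becomes $\gamma_t(\sigma)$, where $\gamma_t:[0,M]\to[0,M]$ and $\gamma_t(M)=M$.

First-fit again harvests the shortest initial interval that meets the demand.

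**Theorem 1.** *If every $\gamma_t$ is nondecreasing and convex, then first-fit uses the minimum area among all plans that meet the demands.*

Proof: Take any plan that meets the demands, and lay its land on $[0,A)$. For a nonnegative step function $f$ on $[0,A)$ and $0\le q\le A$, set

$$K_f(q)=\max\Big\{\int_Qf \;:\; Q\subseteq[0,A),\ |Q|=q\Big\}.$$

Write $f\succeq f^*$ if $K_f(q)\ge K_{f^*}(q)$ for all $q$. This is weak majorization.

Let $\sigma$ and $\sigma^*$ be the stock functions of first-fit and of the given plan on $[0,A)$. We prove by induction that, at the start of each period:

- first-fit has harvested nothing outside $[0,A)$;
- $\sigma$ is nondecreasing;
- $\sigma\succeq\sigma^*$.

All three statements hold initially. Consider period $t$ and write $\kappa=\kappa_t$.

(i) *Harvest.* We have $\kappa K_\sigma(A)\ge\kappa K_{\sigma^*}(A)\ge d_t$. Therefore $X_t\le A$, and first-fit produces exactly $d_t$. Let $\tau$ and $\tau^*$ be the two stock functions after the harvest.

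The function $\tau$ is nondecreasing, so $K_\tau(q)$ is its integral over $[A-q,A)$. The land below $A-q$ can produce $\kappa(K_\sigma(A)-K_\sigma(q))$, and first-fit uses it before touching $[A-q,A)$. Thus

$$K_\tau(q)=\min\big\{K_\sigma(q),\ (1-\kappa)K_\sigma(q)+\kappa K_\sigma(A)-d_t\big\}. \tag{2}$$

Now let $Q$ be any set of measure $q$. Outside $Q$, the given plan produces at most $\kappa(K_{\sigma^*}(A)-\int_Q\sigma^*)$. It must take the rest of the demand from $Q$, so

$$\int_Q\tau^*\le\min\Big\{\int_Q\sigma^*,\ (1-\kappa)\int_Q\sigma^*+\kappa K_{\sigma^*}(A)-d_t\Big\}. \tag{3}$$

Since $\int_Q\sigma^*\le K_\sigma(q)$ and $K_{\sigma^*}(A)\le K_\sigma(A)$, the right side of (3) is at most that of (2). Hence $\tau\succeq\tau^*$.

(ii) *Regeneration.* The function $\gamma_t\circ\tau$ is nondecreasing. It remains to show that $\gamma_t\circ\tau\succeq\gamma_t\circ\tau^*$. This fact is classical [12], and we recall the argument.

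Let $f$ and $f^*$ be the nonincreasing rearrangements of $\tau$ and $\tau^*$. They take finitely many values, so we may replace $\gamma_t$ by a piecewise linear interpolant. Let $c\ge0$ be a nondecreasing choice of subgradient of this interpolant. Then

$$\int_0^q\big(\gamma_t(f)-\gamma_t(f^*)\big)\ \ge\ \int_0^qc(f^*)\,(f-f^*).$$

On $[0,q)$, the function $c(f^*)$ is a nonnegative combination of indicators of initial intervals. The right side is therefore a nonnegative combination of differences $K_\tau(q')-K_{\tau^*}(q')$, which are all nonnegative. This completes the induction, and first-fit uses area at most $A$. ∎

**Theorem 2.** *If $w$ has log-convex increments, then $FF_w(d)=OPT_w(d)$ for every demand sequence $d$.*

Proof: Take $M=w(\infty)$ and $\kappa_t=1$. Suppose first that all increments are positive. Define $\gamma$ by $\gamma(w(g))=w(g+1)$, linear interpolation, and $\gamma(M)=M$. Its slope on $[w(g),w(g+1)]$ is $\delta_{g+1}/\delta_g$, which is positive and nondecreasing in $g$. So $\gamma$ is nondecreasing and convex.

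If some increment vanishes, log-convexity forces $\delta_g=0$ for all $g\ge1$, and we take $\gamma\equiv M$. In both cases land at gap $g$ has stock $w(g)$, and Theorem 1 applies. ∎

Theorem 2 covers exponential recovery $1-\theta^g$ with $0\le\theta<1$, and hyperbolic recovery $g/(g+a)$ with $a>0$. By the Cauchy–Schwarz inequality it also covers nonnegative combinations of such curves, which describe soils with several nutrients recovering at different speeds.

For these curves, first-fit solves the master linear program in linear time. Since the equality holds for each demand sequence, first-fit is also an optimal policy for the multistage stochastic problem under every distribution of demands.

## 4. Concave recovery curves

### 4.1. Competitive ratio

**Theorem 3.** *If $w$ is concave, then $FF_w(d)\le\frac{e}{e-1}\,OPT_w(d)$ for every demand sequence $d$.*

Proof: Set $\alpha_k=\delta_{k-1}-\delta_k\ge0$. Since $w$ is bounded, $\delta_k\to0$, and so

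$$w(g)=\sum_{k\ge1}\alpha_k\min(g,k).$$

With the convention $0^0=1$, define

$$\tilde w(g)=\sum_{k\ge1}\alpha_k\,k\big(1-(1-1/k)^g\big).$$

The increments of $\tilde w$ are $\sum_k\alpha_k(1-1/k)^g$. They are log-convex by the Cauchy–Schwarz inequality.

The sequence $g\mapsto k(1-(1-1/k)^g)$ is at most $\min(g,k)$. It is concave and nondecreasing, vanishes at $0$, and is at least $(1-1/e)k$ at $g=k$. It is therefore at least $(1-1/e)\min(g,k)$. Summing over $k$ gives

$$(1-1/e)\,w\ \le\ \tilde w\ \le\ w.$$

Lemma 1, Theorem 2 and (1) now yield

$$FF_w(d)\le FF_{\tilde w}(d)=OPT_{\tilde w}(d)\le\tfrac{e}{e-1}\,OPT_w(d).\qquad∎$$

The curve $\tilde w$ is used only in the analysis. The next examples show that some loss is unavoidable for concave curves.

**Proposition 1.** *Over concave curves, the competitive ratio of first-fit is at least $3/2$, and that of any online rule is at least $9/8$.*

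Proof: (i) Let $w(g)=\min(g,L)$. Take demand $1$ for $n\ge L$ periods, followed by one demand $(L+1)/2$. One hectare suffices: split it into $L$ equal parts, harvest them in turn, and harvest all of them in the last period.

For $t\le n$, first-fit satisfies $X_{t-1}+L(X_t-X_{t-1})=1$ with $X_0=0$. Hence $X_n=1-(1-1/L)^n$. As $n\to\infty$, its final level tends to $1+(L-1)/(2L)$, which tends to $3/2$ with $L$.

(ii) Let $w(g)=\min(g,2)$. The optimum is $1$ for the demands $(2,1)$ and at most $3/2$ for $(2,1,5/2)$. A $\rho$-competitive rule harvests at least one hectare at period 1. At period 2 it harvests $x$ ha of gap $1$ and $y$ ha of new land, where $y\le\rho-1$ and $x+2y\ge1$. So $x+y\ge2-\rho$.

At period 3 this land has gap $1$, and the rule may use at most $3\rho/2$ ha in total. It produces at most $3\rho-(2-\rho)$. This must be at least $5/2$, so $\rho\ge9/8$. ∎

### 4.2. Indivisible plots

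Suppose, as in [2], that the land consists of plots that must be harvested whole. List the plots in any order, and in each period harvest the shortest initial list that meets the demand.

**Corollary 1.** *Let $w$ be concave and let every plot have area at most $s$. Set $\rho=1$ if $w$ has log-convex increments, and $\rho=e/(e-1)$ otherwise. If the plots have total area at least*

$$\rho\,\big(OPT_w(d)+s\,w(\infty)/w(1)\big),$$

*then this rule meets all demands and uses at most that area.*

Proof: Append fictitious plots of area $s$ so that the rule never runs out. Let $d'_t$ be its production, so that $d_t\le d'_t\le d_t+s\,w(\infty)$. Concavity gives $w(1)>0$, so the plan is exactly the first-fit plan for $d'$. Its area is at most $\rho\,OPT_w(d')$.

The constant demand $s\,w(\infty)$ is met by harvesting $s\,w(\infty)/w(1)$ ha in every period. Subadditivity of $OPT_w$ gives the bound, and the bound shows that no fictitious plot is used. ∎

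For log-convex increments, the 0-1 problem is thus solved online up to an additive term proportional to the plot size and independent of $T$. For these yields, this bounds the effect of plot size that [2] observed numerically.

### 4.3. Cultivation lengths

We now use the states of the crop-sequence graph of [2]. Land is cultivated in *runs* of at most $L'$ consecutive periods, separated by at least one fallow period. The $l'$-th period of a run that follows $l$ fallow periods yields $u(l)\,v(l')$, with $l=\infty$ for a first run. We assume that:

- $u$ is a concave recovery curve;
- $1=v(1)\ge\dots\ge v(L')>0$, and $\log v$ is concave.

The second condition includes constant, linear and geometric decline. We set $v(l')=0$ for $l'>L'$. Land is divisible, and the clairvoyant optimum is taken in this model.

**Theorem 4.** *In this model there is an online rule with competitive ratio at most $24e/(e-1)<38$.*

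Proof: Let $m\le L'$ be the largest index with $v(m)\ge1/2$. Log-concavity gives

$$v(km+1)\le2^{-k}\qquad(k\ge0). \tag{4}$$

Cut time into blocks of $m$ periods, and serve odd and even blocks from separate land. Fix one parity and number its blocks $n=1,2,\dots$ Let $D_n$ be the largest demand in block $n$, attained at period $t_n$. Set $W(g)=u(gm)$, which is a concave recovery curve.

(i) *The rule.* Simulate first-fit with curve $W$ and demands $2D_n$, one step per block. In each period of a block, compute the first-fit level $X$ for twice the largest demand seen so far in that block, and cultivate $[0,X)$. This level is nondecreasing during the block and ends at $X_n$, so the simulation can be carried out online.

Each run lies inside one block. A point with gap $g$ in the simulation was fallow for at least $(2g-1)m\ge gm$ periods before its run. It therefore yields at least $W(g)/2$ in every period of the run, and all demands are met. By Theorem 3, the area used for this parity is at most $\frac{2e}{e-1}\,OPT_W(D)$.

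(ii) *Comparison with the optimum.* Take an optimal plan of area $A$. We show that $OPT_W(D)\le6A$.

In each run, number the periods $t_n$ that it contains by $k=0,1,\dots$ The period numbered $k$ has cultivation length at least $km+1$. By (4), it yields at most $2^{-k}u(l)$, where $l$ is the fallow length of the run.

For each $k$, make a copy of the land scaled by $3\cdot2^{-k}$. In copy $k$, harvest a point at step $n$ exactly when $t_n$ is numbered $k$ in one of its runs.

If such a harvest has a finite gap $g$, then $t_{n-g}$ lies in an earlier run. Hence $l<t_n-t_{n-g}<3gm$, and concavity gives $u(l)\le3W(g)$. This inequality also holds for $g=\infty$. Copy $k$ therefore produces at least as much as the harvests numbered $k$. Together the copies meet $D$, with total area at most $6A$.

Adding the two parities gives the ratio $2\cdot\frac{2e}{e-1}\cdot6$. ∎

## 5. General recovery curves

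We return to the model of Section 2 and remove, in turn, concavity and the common curve.

### 5.1. One arbitrary curve

**Theorem 5.** *For every recovery curve that saturates at $L$, there is an online rule with competitive ratio $O(\log L/\log\log L)$. For some such curves, every online rule has ratio $\Omega(\log L/\log\log L)$.*

Proof: (i) *Upper bound.* Let $\hat w$ be the least concave majorant of $w$ on the nonnegative integers. Call $g$ a *contact point* if $\hat w(g)=w(g)$. The point $0$ and all points $g\ge L$ are contact points, and $\hat w$ is linear between consecutive contact points $a<b$.

Fix $R\ge1$. Call such a pair $(a,b)$ *long* if $b\ge a+2$ and $b>Ra$, and let $N_R$ be the number of long pairs. We construct a rule with ratio

$$\tfrac{e}{e-1}\,(R+2N_R). \tag{5}$$

Run first-fit with curve $\hat w$ on virtual land. By Theorem 3 and (1), its area is at most $\frac{e}{e-1}OPT_w(d)$. Attach real land to each virtual point, in the following amounts per unit of virtual area:

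- a main part of area $R$, harvested whenever the virtual point is;
- for each long pair, a reserve of area $2$, arranged in a circle.

Consider a virtual harvest at gap $g$. If $g$ is a contact point or is infinite, the main part produces at least $\hat w(g)$. Otherwise $a<g<b$ for consecutive contact points $a,b$, and the main part produces at least $Rw(a)$. If the pair is not long, this suffices, because $\hat w(g)\le(g/a)w(a)\le Rw(a)$.

If the pair is long, we also harvest the next arc of length $g/b$ in its reserve. Over any $b$ consecutive periods, the arcs taken from this reserve have total length less than $2$. Indeed, the first of the corresponding gaps is less than $b$, and the others sum to less than $b$. Reserve land is therefore always harvested at gap at least $b$. The total production is at least $w(a)+(g/b)w(b)\ge\hat w(g)$. This proves (5).

For $R\ge2$, every long pair with $a\ge1$ multiplies the current contact point by more than $R$. Hence $N_R\le1+\log_RL$, and the choice $R=2+\sqrt{\ln L}$ gives the upper bound.

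(ii) *Lower bound.* Fix an integer $n\ge2$. Let $\ell_j=n^{2j}$ and $L=\ell_n$. Set $w(g)=n^j$ for $\ell_j\le g<\ell_{j+1}$ and $0\le j<n$, and set $w(g)=n^n$ for $g\ge L$.

Demands are issued in consecutive *rounds*. A round starting at period $s$ asks for $n^j$ tons at period $t_j=s+\ell_j-1$, for $j=0,1,\dots$, and for nothing in its other periods. We say that the rule *borrows* at level $j$ if it obtains at least $n^j/2$ tons at period $t_j$ from land of gap at least $\ell_{j+1}$.

The round ends at $t_j$ as soon as the rule borrows or $j=n-1$. It has then lasted $\ell_j$ periods. We stop after the first round that brings the total time $T$ to at least $L$.

The optimum is at most $2$. One hectare serves the last demand of every round, since its gap is then at least $\ell_j$. For each $0\le i<j\le n-1$, a separate piece of $n^{i-j}$ ha serves the level-$i$ demands of the rounds that end at level $j$. Its harvests are at least $\ell_j$ periods apart, so each produces at least $n^i$ tons. These pieces have total area at most $\sum_{j=1}^{n-1}\frac1{n-1}=1$.

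Let $H$ be the area of the rule, and suppose that $H<n/4$. There are two cases.

*Some round has no borrowing.* At each level $j$ of this round, land of gap less than $\ell_j$ produces at most $Hn^{j-1}<n^j/4$. So at least $1/4$ ha of gap in $[\ell_j,\ell_{j+1})$ is harvested. This land was not harvested earlier in the round, because $t_j-\ell_j=s-1$. The $n$ levels thus use disjoint pieces of land, and $H\ge n/4$.

*Every round ends by borrowing.* Give each harvest the weight (area) $\times\min(g,L)$. The total weight is at most $H(T+L)\le2HT$. For $g\ge\ell_{j+1}$ we have $\min(g,L)/w(g)\ge n^{j+1}$. A round ending at level $j$ therefore has weight at least $n^{2j+1}/2=n\ell_j/2$. Summing over rounds gives $2HT\ge nT/2$, and again $H\ge n/4$.

Both cases contradict $H<n/4$, so the ratio is at least $n/8$. For a general $L$, take the largest $n$ with $n^{2n}\le L$. ∎

A curve that is first convex and then concave has $N_1\le1$. By (5), these S-shaped curves admit the constant ratio $3e/(e-1)$.

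### 5.2. One curve for each crop

Suppose now that crop $j=1,\dots,k$ has its own curve $w_j$. The gap is the time since the last harvest of any crop, and any crop may follow any other. In the worst case, nothing is better than keeping the crops on separate land.

**Theorem 6.** *If all $k$ curves have log-convex increments, running first-fit on separate land for each crop is $k$-competitive. For every $\rho<k$, there are such curves for which no online rule is $\rho$-competitive.*

Proof: (i) *Upper bound.* Deleting the other crops from an optimal plan only lengthens the gaps. The optimum for each single crop is therefore at most the joint optimum, and Theorem 2 gives the ratio $k$.

(ii) *Lower bound.* Fix $0<\eta<1/2$ and choose, in this order:

- an integer $m\ge k/\eta$, with $a(g)=1-(1-1/m)^g$;
- an integer $B\ge k$ such that $a(B-k+1)\ge1-\eta$;
- $Q=2k/\eta$, $K=1+(Q+1)/\eta$ and $\varepsilon_j=K^{j-k}$;
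- $N=B\lceil Q/\varepsilon_1\rceil$, with $b(g)=1-(1-1/N)^g$.

Let $w_j=a+b/\varepsilon_j$. These curves have log-convex increments. We call the two terms the *fast* and the *slow* part of the yield.

Cut time into blocks of $B$ periods. In the $j$-th period of a block, ask for one ton of crop $j$, for $j=1,2,\dots$ Stop the requests of the block as soon as the fast part of the rule's production is less than $1-\eta$, or when $j=k$. Let $j(\beta)$ be the last crop requested in block $\beta$.

End the sequence when a block has fast part at least $1-\eta$ for all $k$ crops, or when $\sum_\beta\varepsilon_{j(\beta)}\ge Q$. The sequence lasts at most $N$ periods, and $\sum_\beta\varepsilon_{j(\beta)}\le Q+1$.

Let $H$ be the area of the rule. Suppose that the sequence ends in the first way. Since $a(g)\le\min(1,g/m)$, one hectare has total fast yield at most $1+\eta$ over $k$ consecutive periods. Hence $H\ge k(1-\eta)/(1+\eta)$.

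Otherwise, the last request of every block has slow part at least $\eta$. The sum of (area) $\times\,b(g)$ over all harvests is then at least $\eta Q=2k$. Since $b(g)\le\min(1,g/N)$, this sum is at most $2H$, and so $H\ge k$.

A clairvoyant plan serves the last request of every block from one piece of $1/(1-\eta)$ ha, whose gaps are at least $B-k+1$. It serves each other request, for crop $i$ say, from $\varepsilon_i$ ha of new land. This new land has total area

$$\sum_\beta\sum_{i<j(\beta)}\varepsilon_i\ \le\ \frac{Q+1}{K-1}=\eta.$$

The optimum is thus at most $1/(1-\eta)+\eta$. Letting $\eta\to0$ proves the claim. ∎

## 6. Conclusion

For homogeneous divisible land with one recovery curve, the land that a forecast can save is governed by the shape of that curve. With log-convex increments a forecast saves nothing, and with a concave curve it saves at most a factor $e/(e-1)$. In both cases it is enough to harvest in a fixed order. Abrupt recovery at many time scales raises the worst-case factor to $\Theta(\log L/\log\log L)$, and $k$ crops that recover differently can raise it to $k$.

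Three questions remain open. The exact ratio of first-fit on concave curves lies between $3/2$ and $e/(e-1)$, and the best ratio of any online rule lies between $9/8$ and $e/(e-1)$. Theorem 4 needs separable yields, and we do not know whether a constant ratio holds for all yields that are concave in the fallow length and nonincreasing in the cultivation length. Finally, our results do not cover heterogeneous soils or restrictions on crop successions, both of which the model of [2] allows.
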